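\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\CSS}{CSS}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal Rates of Disjoint $(r,\delta)$-Quantum Locally Recoverable Codes for Blockwise Erasure Profiles over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a disjoint $(r,\delta)$-quantum locally recoverable code with $s$ blocks of size $N=r+\delta-1$ can be if it must correct a given list of erasure counts, whichever blocks they fall on. The list determines a sequence of $r-\delta+1$ integers. We show that the largest sum of consecutive terms is the number of logical qudits of an explicit CSS code over a large alphabet. No code over any alphabet, pure or impure, stabilizer or not, exceeds this number by more than $N\sqrt s/2$. The resulting asymptotic rate can be positive when no pure code exists, and can lie below the Singleton-type bound by a factor of about $N/2$. The method also gives the quantum and private capacities of every permutation-invariant erasure channel on $N$ qudits of prime-power dimension $q$, exactly if $q\ge N$ and within two and four bits, respectively, otherwise. These channels need not be degradable, and the two capacities can differ by a factor of two.
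\end{abstract}

\section{Introduction}

A quantum locally recoverable code (qLRC) repairs a few erasures by acting on a small group of qudits, and uses global decoding only for heavier losses. Golowich and Guruswami~\cite{GG} defined these codes for one erasure, and Galindo \emph{et al.}~\cite{Gal} for $\delta-1$ erasures in a recovery set of size at most $N=r+\delta-1$. We consider disjoint codes, whose $n=sN$ qudits are partitioned into $s$ recovery blocks of size $N$.

The known dimension bounds measure global protection by the minimum distance. Stylianou and Boche~\cite{SB} treated pure disjoint codes, with no stabilizer assumption, using local Knill--Laflamme (KL) conditions and blockwise weight enumerators. Impure codes can violate bounds that hold for pure ones~\cite{Gal2}. Bounds that do not need purity appear in~\cite{GG,GKT,MS}, and optimal impure codes are constructed in~\cite{MS,LLLL}.

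The enumerators of~\cite{SB} detect something finer than the distance, namely whether a \emph{profile} $\be=(e_1,\dots,e_s)$ of erasure counts per block is correctable. This suggests a question. How many logical qudits $k$ can a disjoint qLRC hold if it must correct a given profile, without knowing in advance which block suffers which loss? This is the erasure model of classical integrated-interleaved codes~\cite{BH}. Over large alphabets the classical answer is $n-\sum_\ell\max\{e_\ell,\delta-1\}$, attained by maximally recoverable codes~\cite{MPK}.

For quantum codes there are two natural candidates. Pure codes satisfy $k\le n-2\sum_\ell e_\ell$ by the argument of~\cite{SB}, where it is also noted that the argument fails without purity. For all codes, $k$ is at most the number of qudits outside two correctable sets. Sun and Jafar~\cite{SJ} call this the intersection bound. They study arbitrary families of erasure sets, show that the bound is not always tight, and solve the threshold family and several others. To our knowledge, the rate for a profile has not been determined.

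In general neither candidate is the answer. Let $u_j$ be the number of blocks that lose at least $j$ qudits, and put
\begin{align}
k_{\be}:=\max_{\delta-1\le b\le a\le r}\ \sum_{j=b+1}^{a}\bigl(s-u_j-u_{N+1-j}\bigr).\label{eq:ke}
\end{align}
We prove that every code has $k\le k_{\be}+\frac12N\sqrt s$ (Theorem~\ref{thm:bound}). We construct codes with $k=k_{\be}$ over alphabets of size polynomial in $s$ for fixed $N$ (Corollary~\ref{cor:rate}). Their local codes are asymmetric quantum Reed--Solomon codes~\cite{SKR}, although erasures treat bit and phase errors alike. The result extends to any additive budget on the erasure counts (Theorem~\ref{thm:budget}).

The same argument gives the quantum and private capacities of a channel that erases a uniformly placed set of random size, for prime-power dimension $q\ge N$ (Theorem~\ref{thm:cap}). This extends the known quantum capacities for independent erasures~\cite{BDS} and for a fixed number of erasures~\cite{MW} to channels that are neither degradable nor antidegradable. Gaps between the two capacities were known for other channels~\cite{LLSS,Plat}. Here a gap arises from erasures alone.

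Several ingredients come from earlier work. Averaged subsystem entropies are used for Singleton bounds in~\cite{GHW,MW}, and Pippenger~\cite{Pip} determined the inequalities that symmetric entropy functions satisfy. Averaging over two conditioning systems is the idea behind the symmetric side channel capacity of Smith, Smolin and Winter~\cite{SSW}. Nested linearized Reed--Solomon codes were used for secure network coding in~\cite{MPK2}. Our main step is to show that, after this averaging, the contribution of each block is a mixture of interval sums, and that the local KL conditions confine the intervals to $\{\delta,\dots,r\}$.

\section{Preliminaries}

Fix integers $1\le\delta\le r$ and $s\ge1$, and let $N=r+\delta-1$ and $n=sN$. Partition $[n]=\{1,\dots,n\}$ into blocks $J_1,\dots,J_s$ of size $N$. A code is a subspace $\cQ\subseteq(\mathbb C^q)^{\otimes n}$ of dimension $K\ge1$ with projector $P$. We write $k=\log_qK$, which need not be an integer. A set $E\subseteq[n]$ is \emph{correctable} if some channel maps $\Tr_E\rho$ to $\rho$ for all states $\rho$ supported in $\cQ$. Subsets of correctable sets are correctable. We write $y_+=\max\{y,0\}$.

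\begin{definition}[Disjoint $(r,\delta)$-qLRC]
A code is a disjoint $(r,\delta)$-qLRC if, for each $\ell$, every $E\subseteq J_\ell$ with $|E|\le\delta-1$ can be corrected by a channel that acts as the identity outside $J_\ell$.
\end{definition}

We allow $\delta=1$, in which case every code qualifies. Let $P_\ell$ project onto the support of $\Tr_{J_\ell^c}P$. Then $P_\ell$ fixes every code vector. The local KL conditions \cite[Thm.~1]{SB}, \cite[Lem.~9]{MS} state that
\begin{align}
P_\ell MP_\ell=\lambda(M)P_\ell,\qquad\lambda(M)\in\mathbb C,\label{eq:KL}
\end{align}
for every operator $M$ on at most $\delta-1$ qudits of $J_\ell$.

\subsection{Erasure profiles}

Let $\cI_N=\{0,\dots,N\}$. The profile of a set $E$ is $(|E\cap J_\ell|)_{\ell}\in\cI_N^s$. The \emph{type} $p_{\be}$ of a profile $\be$ is the distribution of $e_\ell$ for uniformly random $\ell\in[s]$.

\begin{definition}
A code \emph{corrects} $\be\in\cI_N^s$ if every set whose profile is a rearrangement of $\be$ is correctable. For $\cT\subseteq\cI_N^s$, let $\kappa_\delta(\cT)$ be the supremum of $k$ over all $q\ge2$ and all disjoint $(r,\delta)$-qLRCs that correct every $\be\in\cT$. Write $\kappa_\delta(\be)=\kappa_\delta(\{\be\})$.
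\end{definition}

A code spanned by one product state shows that $\kappa_\delta(\cT)\ge0$. For a distribution $p$ on $\cI_N$ and $X\sim p$, define
\begin{align*}
c_j(p)&:=1-\Pr(X\ge j)-\Pr(X\ge N+1-j),\quad j\in[N],\\
\Gamma_\delta(p)&:=\max_{\delta-1\le b\le a\le r}\ \sum_{j=b+1}^ac_j(p).
\end{align*}
We call the pairs $(b,a)$ in this maximum \emph{admissible}. Note that $c_j=c_{N+1-j}$, that $\Gamma_\delta\ge0$, and that $k_{\be}=s\Gamma_\delta(p_{\be})$. Since $c_j=\Pr(N-X\ge j)-\Pr(X\ge j)$, every function $f$ on $\cI_N$ satisfies
\begin{align}
\E[f(N-X)-f(X)]=\sum_{j=1}^Nc_j\bigl(f(j)-f(j-1)\bigr).\label{eq:abel}
\end{align}
In particular, for $\phi_{b,a}(i):=\min\{i,a\}-\min\{i,b\}$,
\begin{align}
\E[\phi_{b,a}(N-X)-\phi_{b,a}(X)]=\sum_{j=b+1}^ac_j.\label{eq:phi}
\end{align}

\subsection{Entropy and CSS codes}

Von Neumann entropies are taken to base $q$, and $S(z|A)=S(zA)-S(A)$. For a qudit $z$ and disjoint systems $A,A'$ not containing $z$, we use the following facts~\cite{Wilde}.
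\begin{itemize}
\item $|S(z|A)|\le1$, and $S(z|A)$ is concave in the state.
\item Strong subadditivity: $S(z|AA')\le S(z|A)$.
\item Weak monotonicity: $S(z|A)+S(z|A')\ge0$, with equality if the state of $zAA'$ is pure.
\end{itemize}
For a state $\rho$ on $n$ qudits, put
\begin{align*}
\Phi_\rho(E):=S(E^c)-S(E).
\end{align*}
A set $E$ is correctable if and only if $\Phi_{P/K}(E)=k$~\cite{SN}.

Let $\F$ be a finite field, $q=|\F|^L$, and let $C'\subseteq C\subseteq(\F^L)^n$ be $\F$-linear codes. The code $\CSS(C',C)$ is spanned by the uniform superpositions over the cosets of $C'$ in $C$, so $Lk=\dim C-\dim C'$. Write $C|_E$ for the projection of $C$ onto $E$. The $X$- and $Z$-stabilizers supported in $E$ form spaces of dimensions $\dim C'-\dim C'|_{E^c}$ and $L|E|-\dim C|_E$. For the state $P/K$, subtracting both dimensions from $L|E|$ gives $L\,S(E)$. Hence, with $\Delta(E):=\dim C|_E-\dim C'|_E$,
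\begin{align}
L\,\Phi_{P/K}(E)=\Delta(E^c)-\Delta(E).\label{eq:css}
\end{align}

\section{Entropy Conditions for Disjoint qLRCs}

In this section, we describe the average entropies of the subsets of one block, conditioned on qudits in other blocks.

\begin{definition}[Increment vector]
Let $\rho$ be a state, and let $V,W\subseteq[n]\setminus J_\ell$ be disjoint. Let $f(j)$ be the average of $\frac12[S(A|V)+S(A|W)]$ over all $A\subseteq J_\ell$ of size $j$. The increment vector of $(\rho,J_\ell,V,W)$ is $x\in\mathbb R^N$ with $x_j=f(j)-f(j-1)$.
\end{definition}

\begin{theorem}[Local entropy conditions]\label{thm:inc}
If $\rho$ is supported in a disjoint $(r,\delta)$-qLRC, then every increment vector satisfies:
\begin{enumerate}
\item $1\ge x_1\ge x_2\ge\dots\ge x_N$;
\item $x_j+x_{N+1-j}\ge0$ for all $j\in[N]$;
\item $x_j+x_{N+1-j}=0$ for $j\le\delta-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
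Order $J_\ell$ uniformly at random as $z_1,\dots,z_N$. Fix $j$, and put $z=z_j$, $A=\{z_i:i<j\}$ and $A'=\{z_i:i>j\}$. Then
\begin{align}
2x_j&=\E[S(z|AV)+S(z|AW)],\label{eq:x1}\\
2x_{N+1-j}&=\E[S(z|A'W)+S(z|A'V)].\label{eq:x2}
\end{align}

1) Each conditional entropy is at most $1$. For $j\ge2$, deleting $z_1$ from $A$ does not decrease the right side of~\eqref{eq:x1}, by strong subadditivity, and turns it into $2x_{j-1}$.

2) Add \eqref{eq:x1} and \eqref{eq:x2}. Apply weak monotonicity to the disjoint systems $AV,A'W$, and to $AW,A'V$.

3) Let $|\psi\rangle$ purify $\rho$, and let $\Omega$ consist of $J_\ell^c$ and the purifying system. The set $zA$ has at most $\delta-1$ qudits, and $P_\ell|\psi\rangle=|\psi\rangle$. For $M$ on $zA$ and $M'$ on $\Omega$, condition~\eqref{eq:KL} gives
\begin{align*}
\langle\psi|M\otimes M'|\psi\rangle=\lambda(M)\langle\psi|M'|\psi\rangle.
\end{align*}
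So $zA$ and $\Omega$ are in a product state, and $S(z|AY)=S(z|A)$ for every subsystem $Y$ of $\Omega$. Thus $S(z|AV)=S(z|A)$. Taking $Y=\Omega\setminus W$ and using that $|\psi\rangle$ is pure gives $S(z|A'W)=-S(z|AY)=-S(z|A)$. These two terms cancel, and the other two cancel in the same way.
\end{proof}

Two conditioning systems are needed here, since with a single one property 2) can fail. Next, we decompose an increment vector into intervals. An interval is a possibly empty set of consecutive integers.

\begin{theorem}[Interval decomposition]\label{thm:int}
Let $x\in\mathbb R^N$ satisfy 1)--3) of Theorem~\ref{thm:inc}. For $0<\theta<1$, the set
\begin{align*}
I_\theta(x):=\{j\in[N]:-x_{N+1-j}\le\theta<x_j\}
\end{align*}
is an interval contained in $\{\delta,\dots,r\}$. For every distribution $p$ on $\cI_N$,
\begin{align}
\sum_{j=1}^Nc_j(p)\,x_j=\int_0^1\sum_{j\in I_\theta(x)}c_j(p)\,d\theta\le\Gamma_\delta(p).\label{eq:layer}
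\end{align}
\end{theorem}

\begin{proof}
By 1), the sets $\{j:x_j>\theta\}$ and $\{j:-x_{N+1-j}>\theta\}$ are initial segments of $[N]$. By 2), the first contains the second. Their difference is $I_\theta(x)$, which is therefore an interval. If $j<\delta$ or $j>r$, then $x_j=-x_{N+1-j}$ by 3), so $j\notin I_\theta(x)$.

Since $-x_{N+1-j}\le x_j\le1$, the set of $\theta\in(0,1)$ with $j\in I_\theta(x)$ has length $(x_j)_+-(-x_{N+1-j})_+$. As $c_j=c_{N+1-j}$, the integral equals $\sum_jc_j[(x_j)_+-(-x_j)_+]=\sum_jc_jx_j$. The integrand is at most $\Gamma_\delta(p)$.
\end{proof}

We now combine the blocks. Call $E=E_1\cup\dots\cup E_s$ a \emph{$p$-random set} if the $E_\ell\subseteq J_\ell$ are independent, $|E_\ell|$ has distribution $p$, and $E_\ell$ is uniform given its size. Put $F_\ell=J_\ell\setminus E_\ell$ and
\begin{align*}
V_\ell=\bigcup_{h<\ell}F_h\cup\bigcup_{h>\ell}E_h,\qquad
W_\ell=\bigcup_{h<\ell}E_h\cup\bigcup_{h>\ell}F_h.
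\end{align*}
These two sets are disjoint and avoid $J_\ell$. Let $x^{(\ell)}(\rho)$ be the (random) increment vector of $(\rho,J_\ell,V_\ell,W_\ell)$.

\begin{theorem}[Independent blocks]\label{thm:iid}
Let $\rho$ be supported in a disjoint $(r,\delta)$-qLRC, and let $E$ be $p$-random. Then
\begin{align}
\E\,\Phi_\rho(E)=\sum_{\ell=1}^s\E\sum_{j=1}^Nc_j(p)\,x_j^{(\ell)}(\rho)\le s\,\Gamma_\delta(p).\label{eq:iid}
\end{align}
\end{theorem}

\begin{proof}
Pass from $E$ to $E^c$ by replacing $E_\ell$ with $F_\ell$, one block at a time. Doing so in increasing and in decreasing order of $\ell$ gives two telescoping sums,
\begin{align*}
\Phi_\rho(E)&=\sum_\ell\bigl[S(F_\ell|V_\ell)-S(E_\ell|V_\ell)\bigr]\\
&=\sum_\ell\bigl[S(F_\ell|W_\ell)-S(E_\ell|W_\ell)\bigr].
\end{align*}
Take their mean. In the $\ell$th term, condition on all $E_h$ with $h\ne\ell$. This fixes $V_\ell$ and $W_\ell$ and leaves the law of $E_\ell$ unchanged. Both $E_\ell$ and $F_\ell$ are uniform given their sizes. So the conditional expectation is $\E[f(N-X)-f(X)]$, where $f$ is the function defining $x^{(\ell)}(\rho)$. The equality follows from~\eqref{eq:abel}, and the inequality from~\eqref{eq:layer}.
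\end{proof}

\section{Dimension Bound for Erasure Profiles}

A $p_{\be}$-random set is close to a set whose profile is a rearrangement of $\be$. This turns Theorem~\ref{thm:iid} into a dimension bound.

\begin{theorem}[Bound for a profile]\label{thm:bound}
For every integer $q\ge2$, a disjoint $(r,\delta)$-qLRC that corrects $\be$ satisfies
\begin{align*}
k\le s\,\Gamma_\delta(p_{\be})+\tfrac12N\sqrt s.
\end{align*}
\end{theorem}

\begin{proof}
Let $\rho=P/K$, and let $E$ be $p_{\be}$-random. Assume $e_1\ge\dots\ge e_s$, and let $X_1\ge\dots\ge X_s$ be the sorted sizes of the sets $E_\ell$. Put $u_j=|\{\ell:e_\ell\ge j\}|$ and $U_j=|\{\ell:X_\ell\ge j\}|$.

Remove $(X_\ell-e_\ell)_+$ elements from the $\ell$th largest part of $E$, for each $\ell$. The remaining set is correctable, so $\Phi_\rho$ takes the value $k$ on it. The inequalities $e_\ell<j\le X_\ell$ are equivalent to $u_j<\ell\le U_j$. Hence the number of removed elements is $\sum_j(U_j-u_j)_+$. Each removal changes $S(E)$ and $S(E^c)$ by at most $1$, so
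\begin{align*}
\Phi_\rho(E)\ge k-2\sum_{j=1}^N(U_j-u_j)_+.
\end{align*}
The variable $U_j$ is binomial, with mean $u_j$ and variance at most $s/4$. Therefore $\E(U_j-u_j)_+=\frac12\E|U_j-u_j|\le\frac14\sqrt s$. Take expectations and apply Theorem~\ref{thm:iid}.
\end{proof}

\section{Codes of Optimal Rate}

\subsection{Construction}

The outer codes are linearized Reed--Solomon codes, which have the following property~\cite{MP,MPK}. Let $q_0>s$ be a prime power, $m\ge1$ and $\F=\F_{q_0^m}$. There are explicit $\F$-linear codes $D_0\subset D_1\subset\dots\subset D_{sm}=\F^{sm}$ with $\dim D_t=t$ such that $D_t\diag(A_1,\dots,A_s)$ is MDS for all invertible $A_\ell\in\F_{q_0}^{m\times m}$.

Now let the $A_\ell$ be arbitrary matrices over $\F_{q_0}$ with $m$ rows. Extending a basis of the columns of each $A_\ell$ to an invertible matrix shows that
\begin{align}
\dim D_t\diag(A_1,\dots,A_s)=\min\Bigl\{t,\sum_\ell\rank A_\ell\Bigr\}.\label{eq:lrs}
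\end{align}

\begin{theorem}[CSS construction]\label{thm:constr}
Let $(b_h,a_h)$, $h\in[L]$, be admissible pairs. Put $m=\sum_h(a_h-b_h)$ and $\phi=\sum_h\phi_{b_h,a_h}$. For a nonempty $\cT\subseteq\cI_N^s$, let
\begin{align*}
t_-=\max_{\be\in\cT}\sum_\ell\phi(e_\ell),\qquad t_+=\min_{\be\in\cT}\sum_\ell\phi(N-e_\ell).
\end{align*}
Suppose that $t_+>t_-$ and that $q_0\ge\max\{N,s+1\}$ is a prime power. Then there is a disjoint $(r,\delta)$-qLRC of CSS type with $q=q_0^{mL}$ and $k=(t_+-t_-)/L$ that corrects every $\be\in\cT$.
\end{theorem}

\begin{proof}
We have $0\le t_-<t_+\le sm$, so $m\ge1$. Let $\F=\F_{q_0^m}$, and fix distinct $\alpha_1,\dots,\alpha_N\in\F_{q_0}$. Polynomials $g_{\ell,h}$ over $\F$ with $\deg g_{\ell,h}<a_h$ define a word in $(\F^L)^n$, whose symbol at the $j$th position of $J_\ell$ is $(g_{\ell,h}(\alpha_j))_{h\in[L]}$. The word determines the polynomials, because $a_h\le N$.

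Collect the coefficients of degree at least $b_h$ of all the $g_{\ell,h}$ into a vector in $\F^{sm}$, with $m$ entries per block. Let $C_t$ consist of the words for which this vector lies in $D_t$. We take $\cQ=\CSS(C_{t_-},C_{t_+})$, which has $Lk=t_+-t_-$.

\emph{Global correction.} Let $Y\subseteq[n]$ have profile $\bi$. Consider the linear map that sends the coefficient vector to the restriction of the word to $Y$, taken modulo $C_0|_Y$. It is block diagonal and defined over $\F_{q_0}$. On $i$ points, the polynomials of degree less than $a$ span a space of dimension $\min\{i,a\}$. So the $\ell$th block has rank $\phi(i_\ell)$, and \eqref{eq:lrs} gives
\begin{align*}
\dim C_t|_Y=\dim C_0|_Y+\min\Bigl\{t,\sum_\ell\phi(i_\ell)\Bigr\}.
\end{align*}
If the profile of $E$ is a rearrangement of some $\be\in\cT$, then $\Delta(E)=0$ and $\Delta(E^c)=t_+-t_-$. By~\eqref{eq:css}, $E$ is correctable.

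\emph{Locality.} The code $\cQ$ lies in $\CSS(C_0,C_{sm})$, which is the tensor product of $s$ copies of a code of length $N$. This local code has $m/L$ logical qudits and $\Delta(Y)=\phi(|Y|)$. For $i\le\delta-1$, admissibility gives $\phi(i)=0$ and $\phi(N-i)=m$. By~\eqref{eq:css}, the local code corrects any $\delta-1$ erasures. By linearity, its recovery channels, extended by the identity, restore every state supported in $\cQ$.
\end{proof}

\begin{corollary}[Optimal rate]\label{cor:rate}
For every profile $\be\in\cI_N^s$,
\begin{align*}
\frac{\Gamma_\delta(p_{\be})}{N}\le\frac{\kappa_\delta(\be)}{n}\le\frac{\Gamma_\delta(p_{\be})}{N}+\frac1{2\sqrt s}.
\end{align*}
The lower bound is the rate of an explicit CSS code with $q\le(2\max\{N,s+1\})^{r-\delta+1}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:bound}. If $\Gamma_\delta(p_{\be})=0$, use the span of $|0\rangle^{\otimes n}$. Otherwise, apply Theorem~\ref{thm:constr} with $\cT=\{\be\}$, $L=1$, a maximizing pair $(b,a)$, and the smallest permitted power of two as $q_0$. By~\eqref{eq:phi}, $t_+-t_-=s\Gamma_\delta(p_{\be})$.
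\end{proof}

\subsection{Comparison with known bounds}

Call a code \emph{pure for $\be$} if its marginals on the sets of profile $\be$ are maximally mixed. This is the condition that the blockwise Shor--Laflamme enumerators $A^{\mathrm{SL}}_{\bi}$ of~\cite{SB} vanish for $\boldsymbol0\ne\bi\le\be$. If such a code corrects $\be$, then
\begin{align}
k=\Phi_{P/K}(E)\le n-2\sum_\ell e_\ell=s\sum_{j=1}^Nc_j,\label{eq:pure}
\end{align}
where $E$ has profile $\be$ and $c_j=c_j(p_{\be})$.

The intersection bound \cite[Thm.~1]{SJ} states that $k\le|[n]\setminus(E\cup E')|$ for correctable $E,E'$. To apply it, first raise every $e_\ell$ to at least $\delta-1$, as local recovery permits. This preserves $c_\delta,\dots,c_r$ and makes the other $c_j$ nonpositive. In each block it is best to let $E$ and $E'$ start from opposite ends. They then cover position $j$ in $u_j$ and $u_{N+1-j}$ blocks, so at least $s(c_j)_+$ blocks have position $j$ uncovered. Equality holds for all $j$ when the two profiles are sorted in opposite orders. The best bound obtained from such sets is therefore
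\begin{align}
k\le s\sum_{j=\delta}^r(c_j)_+.\label{eq:inter}
\end{align}

Thus \eqref{eq:pure} sums all terms, \eqref{eq:inter} sums the positive terms, and the optimal rate sums the best interval.

\begin{corollary}\label{cor:exact}
If no negative term of $c_\delta,\dots,c_r$ lies between two positive terms, then $\kappa_\delta(\be)=k_{\be}$ exactly. Otherwise, as $s\to\infty$ with $N$, $\delta$ and $p_{\be}$ fixed, the right side of~\eqref{eq:inter} exceeds $\kappa_\delta(\be)$ by an amount linear in $s$.
\end{corollary}

\begin{proof}
We have $\Gamma_\delta\le\sum_{j=\delta}^r(c_j)_+$, with equality exactly under the stated condition. Combine this with \eqref{eq:inter} and Corollary~\ref{cor:rate}.
\end{proof}

If no block loses more than half of its qudits, then all $c_j\ge0$ and the first case applies. For the second case, take $(r,\delta)=(5,2)$, so that $N=6$. Let three quarters of the blocks lose four qudits and the others lose one. Then
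\begin{align*}
(c_1,\dots,c_6)=\bigl(0,\tfrac14,-\tfrac12,-\tfrac12,\tfrac14,0\bigr).
\end{align*}
By \eqref{eq:pure}, no pure code exists. The intersection bound gives $k\le s/2$, whereas $\kappa_2(\be)=s/4+O(\sqrt s)$. The optimal pairs are $(1,2)$ and $(4,5)$. Pairs with $a+b=N$, whose local codes are quantum MDS codes, give no positive sum.

The gap can be much larger. For odd $N$, let $p(0)=1/N$ and $p(2)=p(4)=\dots=p(N-1)=2/N$. Then $c_j=(-1)^{j+1}/N$. As $s\to\infty$, the bound \eqref{eq:inter} is too large by a factor equal to the number of odd integers in $\{\delta,\dots,r\}$, provided there is one. For fixed $\delta$ this is about $N/2$.

\begin{remark}
Some remainder term is necessary in Theorem~\ref{thm:bound}. Let $\delta=1$, $N=s=3$ and $\be=(2,2,0)$, so that $k_{\be}=1$. There are $27$ sets $T$ to be corrected, and any two of them meet. Use the alphabet $\F^{27}$ with one layer for each $T$. Let $U$ be spanned by the $27$ words that equal the indicator of $T$ in layer $T$ and vanish elsewhere. For each of these sets $E$ we have $\dim U|_E=27$ and $\dim U|_{E^c}=26$. Modulo $U$ and its projections, restriction to $E$ has rank $108-27=81$, and restriction to $E^c$ has rank $135-26=109$. For large $\F$, choose generic $U\subset C'\subset C$ with $\dim C'/U=81$ and $\dim C/U=109$. Then $\Delta(E)=0$ and $\Delta(E^c)=28$, so $\kappa_1(\be)\ge28/27$.
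\end{remark}

\subsection{Erasure budgets}

Mixing several intervals handles families of profiles. For a cost function $w:\cI_N\to[0,\infty)$ with $w(0)=0$ and a budget $B\ge0$, let
\begin{align*}
\cT_{w,B}=\Bigl\{\bi\in\cI_N^s:\sum_\ell w(i_\ell)\le B\Bigr\}.
\end{align*}

\begin{theorem}[Optimal rate for a budget]\label{thm:budget}
Let $\gamma$ be the minimum of $\Gamma_\delta(p)$ over the distributions $p$ with $\sum_ip(i)w(i)\le B/s$. Then
\begin{align*}
s\gamma\le\kappa_\delta(\cT_{w,B})\le s\gamma+\tfrac12N\sqrt s+N(N+1).
\end{align*}
\end{theorem}

\begin{proof}
Let $p$ attain the minimum. Let $\be$ have $\lfloor sp(i)\rfloor$ entries equal to $i$ for each $i\ge1$, and all other entries zero. Then $\be\in\cT_{w,B}$. The rounding changes $\Pr(X\ge j)$ by at most $(N+1-j)/s$, and hence each $c_j$ by at most $(N+1)/s$. Theorem~\ref{thm:bound} gives the upper bound.

For the lower bound, we may assume $\gamma>0$. Let $0<\varepsilon<\gamma$. By the minimax theorem, there is a distribution on admissible pairs under which the mean of $\sum_{j=b+1}^ac_j(p)$ is at least $\gamma$ for all feasible $p$. The reflection $(b,a)\mapsto(N-a,N-b)$ preserves admissibility and this sum. Symmetrizing and approximating by rationals gives a reflection-invariant multiset of $L$ pairs whose mean is at least $\gamma-\varepsilon$ for all feasible $p$.

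We have $\phi_{b,a}(N-i)+\phi_{N-a,N-b}(i)=a-b$. So for this multiset, $\phi(N-i)+\phi(i)=m$, and the extrema $t_-$ and $t_+$ in Theorem~\ref{thm:constr} are attained at the same $\be\in\cT_{w,B}$. The type of $\be$ is feasible, and \eqref{eq:phi} gives $k=(t_+-t_-)/L\ge s(\gamma-\varepsilon)$.
\end{proof}

\begin{remark}
The family $\cT_{d,\delta}$ that~\cite{SB} associates with distance $d$ is the case $B=d-1$, with $w(i)=i$ for $i\ge\delta$ and $w(i)=0$ otherwise. Here $\gamma=(r-\delta+1)\bigl(1-\frac{2(d-1)}{rs}\bigr)_+$. Indeed, a distribution on $\{0,r\}$ attains this value, and the inequality $r\phi_{\delta-1,r}\le(r-\delta+1)w$ shows that it is minimal. This agrees with the leading term of the known bound for disjoint codes~\cite{GG,GKT}. The full interval suffices in this case, which is why shorter intervals do not appear in bounds based on the distance.
\end{remark}

\section{Capacities of Permutation-Invariant Erasure Channels}

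In this section, $\delta=1$ and the alphabet is fixed. Let $\cE_p$ be the channel on $N$ qudits that draws $X\sim p$, erases a uniformly random set of $X$ qudits, and tells the receiver which. Every erasure channel whose erased set has a permutation-invariant law is of this form.

A complementary channel outputs the erased qudits and their positions. So, with $E$ a $p$-random set, the coherent information of $\cE_p^{\otimes s}$ at $\rho$ is $\E\,\Phi_\rho(E)$. The private information of an ensemble $\{\pi_v,\rho_v\}$ with average $\rho$ is
\begin{align}
\E\,\Phi_\rho(E)-\sum_v\pi_v\,\E\,\Phi_{\rho_v}(E).\label{eq:priv}
\end{align}
The quantum capacity $C_{\mathrm Q}$ and the private capacity $C_{\mathrm P}$ are the suprema of these two quantities divided by $s$, over all $s$ and all inputs~\cite{Dev,CWY}. We measure both to base $q$. Define the best sum over two intervals,
\begin{align*}
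\Lambda(p):=\max_{0\le b\le b'\le a'\le a\le N}\Bigl(\sum_{j=b+1}^{b'}c_j+\sum_{j=a'+1}^ac_j\Bigr).
\end{align*}

\begin{theorem}[Quantum and private capacities]\label{thm:cap}
If $q\ge N$ is a prime power, then
\begin{align*}
C_{\mathrm Q}(\cE_p)=\Gamma_1(p),\qquad C_{\mathrm P}(\cE_p)=\Lambda(p).
\end{align*}
For every prime power $q$ and every $N$,
\begin{align*}
\Gamma_1(p)-2\log_q2&\le C_{\mathrm Q}(\cE_p)\le\Gamma_1(p),\\
\Lambda(p)-4\log_q2&\le C_{\mathrm P}(\cE_p)\le\Lambda(p).
\end{align*}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For $\delta=1$, Theorem~\ref{thm:iid} applies to all states, so $C_{\mathrm Q}\le\Gamma_1(p)$. By~\eqref{eq:iid}, the private information~\eqref{eq:priv} equals
\begin{align*}
\sum_{\ell=1}^s\E\sum_jc_j\bigl(x^{(\ell)}_j-y^{(\ell)}_j\bigr),
\end{align*}
where $x^{(\ell)}=x^{(\ell)}(\rho)$ and $y^{(\ell)}=\sum_v\pi_vx^{(\ell)}(\rho_v)$. Fix $\ell$ and the sets $V_\ell,W_\ell$, and drop the superscript. The conditions of Theorem~\ref{thm:inc} are preserved by averaging, so $y$ satisfies them. Concavity of conditional entropy and~\eqref{eq:x1} give $y_j\le x_j$ for all $j$. Hence $I_\theta(y)\subseteq I_\theta(x)$, and by~\eqref{eq:layer},
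\begin{align*}
\sum_jc_j(x_j-y_j)=\int_0^1\sum_{j\in I_\theta(x)\setminus I_\theta(y)}c_j\,d\theta.
\end{align*}
A difference of nested intervals is a union of two intervals, so this is at most $\Lambda(p)$.

\emph{Lower bounds.} Take $s=1$ and linear codes $G_0\subseteq\dots\subseteq G_N\subseteq\F_q^N$. Put
\begin{align*}
\Psi_a=\E\bigl[\dim G_a|_{E^c}-\dim G_a|_E\bigr].
\end{align*}
By~\eqref{eq:css}, the maximally mixed state on $\CSS(G_b,G_a)$ has coherent information $\Psi_a-\Psi_b$.

Let $b\le b'\le a'\le a$. The code $\CSS(G_{b'},G_{a'})$ is obtained from $\CSS(G_b,G_a)$ by adding stabilizers. Their joint eigenspaces split the larger code into orthogonal images of the smaller one under Pauli operators. These images have the same subsystem entropies. So the uniform ensemble of their maximally mixed states has private information $(\Psi_a-\Psi_b)-(\Psi_{a'}-\Psi_{b'})$.

If $q\ge N$, take nested Reed--Solomon codes with $\dim G_a=a$. Then $\dim G_a|_Y=\min\{a,|Y|\}$, so $\Psi_a=\sum_{j\le a}c_j$ by~\eqref{eq:phi}. Both upper bounds are attained.

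For any prime power $q$, let $G_a$ be spanned by the first $a$ rows of a uniformly random $N\times N$ matrix. For a fixed set $Y$, put $\nu=\min\{a,|Y|\}-\dim G_a|_Y\ge0$. Counting kernel vectors on the shorter side of the submatrix gives $\E\,q^\nu\le2$, so $\E\,\nu\le\log_q2$ by Jensen's inequality. Hence the mean of each $\Psi_a$ is within $\log_q2$ of $\sum_{j\le a}c_j$. The coherent information involves two such terms and the private information four. In each case some matrix does at least as well as the mean.
\end{proof}

For example, let a block of four qubits arrive intact with probability $\frac13$, and otherwise lose three qubits chosen at random. Then $(c_j)=\frac13(1,-1,-1,1)$. The optimal intervals need only MDS codes of dimensions $0,1,3,4$. Over $\F_2$, the repetition code and the even-weight code provide such a nested chain. Hence the proof above gives
\begin{align*}
C_{\mathrm Q}=\tfrac13\ \text{qubit},\qquad C_{\mathrm P}=\tfrac23\ \text{bit}.
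\end{align*}
Degradable channels have $C_{\mathrm P}=C_{\mathrm Q}$~\cite{Smith}, and antidegradable channels have $C_{\mathrm Q}=0$, so this channel is neither.

The loss for small alphabets does not grow with $N$. This determines the rate for long blocks of qubits whose erasure probability fluctuates from block to block.

\begin{corollary}[Fluctuating erasure probability]
Fix a prime power $q$ and a random variable $\Theta\in[0,1]$. Suppose that each block draws an independent copy of $\Theta$, unknown to the sender, and then loses its qudits independently with that probability. As $N\to\infty$, the quantum capacity per qudit tends to
\begin{align*}
\max_{0\le\beta\le\alpha\le1}\int_\beta^\alpha\bigl[\Pr(\Theta\le1-y)-\Pr(\Theta\ge y)\bigr]\,dy.
\end{align*}
\end{corollary}

\begin{proof}
The integral is $\E[\phi_{\beta,\alpha}(1-\Theta)-\phi_{\beta,\alpha}(\Theta)]$. We have $\phi_{b,a}(X)/N=\phi_{b/N,a/N}(X/N)$, and $\phi$ is $1$-Lipschitz in each of its three arguments. Also $\E|X/N-\Theta|\le1/(2\sqrt N)$. By~\eqref{eq:phi}, $\Gamma_1(p)/N$ tends to the stated maximum, and Theorem~\ref{thm:cap} completes the proof.
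\end{proof}

\section{Conclusion}

For disjoint $(r,\delta)$-qLRCs with $s$ equal blocks and unrestricted alphabet size, we determined the optimal rate for every erasure profile to within $1/(2\sqrt s)$. The rate is given by the interval sum~\eqref{eq:ke}, and CSS codes achieve it asymptotically. For some profiles impurity is essential and the Singleton argument is far from tight. The same interval decomposition gives the quantum and private capacities of permutation-invariant erasure channels for prime powers $q\ge N$. Three questions remain open: the true order of the remainder in Theorem~\ref{thm:bound}, the exact capacities when $q<N$, and the optimal rate for families of profiles whose types are far from forming a convex set.

\end{document}
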